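# How to Approximate Minimax Regret with Any Number of Actions and Any Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

An individual chooses repeatedly among $K$ actions whose payoffs are drawn from unknown distributions on $[0,1]$. For every $\varepsilon>0$ we construct a rule whose maximum regret is within a factor $1+\varepsilon$ of minimax regret, together with a prior that certifies this. The construction covers every $K$, every discount factor and every finite horizon. It takes time polynomial in the number of digits of these data, and the degree of the polynomial does not depend on $\varepsilon$.

With many actions, learning is nearly as difficult as possible when all but a bounded number of them have independent and identically distributed means.

JEL classification: C44, C63, D81, D83.

Keywords: multi-armed bandit, minimax regret, worst case prior, approximation scheme, bounded rationality.

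## 1 Introduction

A criterion for making decisions is useful only if one can work out what it recommends. Bayesian decision-making is often criticized for demanding both a prior and a difficult calculation. Minimax regret removes the first demand. We ask whether it also removes the second.

Our environment is the multi-armed bandit. In each round an individual chooses one of $K$ actions and observes its payoff, which is drawn from a fixed but unknown distribution on $[0,1]$. Payoffs are discounted with factor $\delta$. Regret is the amount by which the expected payoff falls short of that of a best action. The individual looks for a rule whose maximum regret over all payoff distributions is as small as possible.

Schlag (2003) finds such rules when $K=2$ and $\delta\le(\sqrt5-1)/2$. For general $K$ and $\delta$, extending Berry and Fristedt (1985), he shows that they are Bayesian optimal under a *worst case prior*. This does not say how to find them. The worst case prior is unknown, and it cannot be assumed to make the actions independent, so the Gittins index does not apply. Backward induction over $T$ rounds involves on the order of $T^{2K}$ states for fixed $K$. Indeed, for general dependent priors it is NP-hard even to approximate Bayesian optimal behavior (see the appendix).

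We show that minimax regret behavior can nevertheless be approximated to any relative precision in polynomial time, for all $K$ and $\delta$. The same holds with a finite horizon in place of discounting. Once the precision is fixed, the problem reduces to zero-sum games whose size depends neither on the number of actions nor on the individual's patience.

With few actions the reduction consists of observing payoffs in batches. The main work concerns many actions. The individual can then learn, at little cost, how the means of the ordinary actions are distributed. What remains unknown is a bounded number of exceptional actions. We prove that every rule, however it combines information across actions, is essentially matched against such uncertainty by a lottery over simple plans. A plan tests each action separately. The only information that passes between the tests is the list of exceptional means found so far.

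The result is an approximation scheme and does not give a formula for exact minimax regret. The constant in its running time grows extremely fast as $\varepsilon$ falls, and we do not claim that it is practical.

To our knowledge, polynomial time rules for general $K$ were previously known to be minimax only up to a constant factor. Auer et al. (2002) give the lower bound of order $\sqrt{KT}$ and Audibert and Bubeck (2009) the matching upper bound. Later refinements include Ménard and Garivier (2017) and Zimmert and Lattimore (2019). Sharper results concern two actions (Bather, 1983, Kolnogorov, 2011, Kobzar and Kohn, 2022) or diffusion limits with a fixed number of actions (Adusumilli, 2025). General numerical methods such as that of Chamberlain (2000) require solving the Bayesian problem. Guha and Munagala (2013) give approximation algorithms for Bayesians with independent priors.

Several of our tools are borrowed. The reduction to Bernoulli payoffs is that of Schlag (2003). Batches are compared with full samples in the manner of Le Cam (1986). Treating actions separately under a constraint on average use goes back to Whittle (1988). Hassidim et al. (2020) use the observation that good actions are either rare or present in a random sample.

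Section 2 describes the setting. Section 3 states the result and makes some reductions. Sections 4 and 5 treat few and many actions. Section 6 completes the proof.

## 2 Decision Problems, Rules and Regret

A *decision problem* $D$ assigns to each of $K\ge2$ actions a payoff distribution on $[0,1]$. Let $\pi_i$ be the mean of action $i$, let $M=\max_i\pi_i$, and call $M-\pi_i$ the *gap* of $i$. A *prior* $Q$ is a distribution over decision problems. A *rule* $\phi$ chooses an action $a_t$ in round $t$, possibly at random, on the basis of earlier choices and payoffs. It then observes an independent draw $X_t$ from the distribution of $a_t$.

Round $t$ has weight $w_t=\delta^{t-1}$ for a rational $\delta\in(0,1)$, or weight $w_t=1_{\{t\le T\}}$ for a finite horizon $T$. Put $H=\sum_tw_t$. The *loss* is the random variable $\sum_tw_t(M-\pi_{a_t})$. The *regret* $L_\phi(D)$ is the expected loss divided by $H$, and *minimax regret* is
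$$R=\inf_\phi\sup_DL_\phi(D).$$

Weights do not increase, so we may bound the loss of any part of a rule as if that part began in round one. Also, the loss is an average of the unweighted sums of gaps through round $t$. The averaging weights $w_t-w_{t+1}$ form a probability distribution with mean $H$.

We use two published results on these unweighted sums.

* There is a rule for $k$ actions whose expected sum of gaps through round $t$ is at most $C\sqrt{kt}$, for all $t$ and all decision problems, where $C$ is absolute. One can take the rule MOSS of Audibert and Bubeck (2009), restarted with doubling horizons. It runs in polynomial time. We call it the *standard rule*.
* For each $t$ there is a prior over Bernoulli decision problems under which every rule has an expected sum of gaps through round $t$ of at least $\frac1{20}\min\{t,\sqrt{Kt}\}$ (Auer et al., 2002, Theorem 5.1 and its proof).

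Let $s$ be the integer power of 2 with $K\le s^2H<4K$. By Jensen's inequality the standard rule has expected loss at most $CsH$. Since $w_t\ge1/2$ at $t=\lceil H/2\rceil$, there is an absolute $c_0>0$ with
$$c_0\min\{1,s\}\le R\le Cs. \tag{1}$$

## 3 A General Approximation

### 3.1 The Result

Let $\ell$ be the number of binary digits needed to write $K$ and $\delta$, or $K$ and $T$.

**Proposition 1** *For every $\varepsilon\in(0,1)$ there are a number $f(\varepsilon)$ and an algorithm that, within $f(\varepsilon)\ell^{O(1)}$ steps, outputs a number $V$ and descriptions of a rule $\phi^*$ and a prior $Q^*$ such that:*

*(i) $L_{\phi^*}(D)\le(1+\varepsilon)V$ for every decision problem $D$.*

*(ii) $\int L_\phi\,dQ^*\ge(1-\varepsilon)V$ for every rule $\phi$.*

*(iii) $\phi^*$ computes its choice in round $t$ within $f(\varepsilon)(\ell Kt)^{O(1)}$ steps.*

*(iv) $Q^*$ first selects at most $f(\varepsilon)$ actions and their means, and then draws the remaining means independently from one distribution. All payoffs are Bernoulli.*

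*The exponents do not depend on $\varepsilon$.*

In particular, $(1-\varepsilon)V\le R\le(1+\varepsilon)V$, and the maximum regret of $\phi^*$ is at most $\frac{1+\varepsilon}{1-\varepsilon}R$.

### 3.2 Scale and Bernoulli Payoffs

Suppose first that $K\ge H/\varepsilon$. Let one uniformly chosen action pay 1 and let the others pay 0. Any rule chooses the good action in round $t$ with probability at most $t/K$. As $\sum tw_t\le H^2$, its regret is at least $1-\varepsilon$. So Proposition 1 holds with $V=1$.

From now on $K<H/\varepsilon$, so $s\le\bar s:=2/\sqrt\varepsilon$. By (1), it is enough to obtain (i) and (ii) with additive errors that are arbitrarily small multiples of $s$.

We use a large parameter $A\ge\bar s$, which is a power of 4. Small parameters $\eta$ and $\xi$, both powers of 2, are chosen after $A$ and in that order. The following conventions apply.

* $C$ denotes numbers that depend at most on $\bar s$, and $C_A$ numbers that may also depend on $A$.
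* A quantity is *bounded* if it has a bound that depends only on the parameters, and not on $K$, $H$ or $D$.
* A loss is *negligible* if, with suitable choices of the later parameters, it is at most $r(A)sH$, where $r(A)\to0$ as $A\to\infty$.

Replace each payoff $x$ by a Bernoulli draw with success probability $1/A+(1-2/A)x$. This multiplies all gaps by $1-2/A$. So it suffices to construct $\phi^*$ for Bernoulli problems with means in $[1/A,1-1/A]$.

### 3.3 Locating the Best Mean

A *line test* with slope $a\le1$, allowance $d$ and length $n$ chooses one action up to $n$ times. The action *fails*, and the test stops, as soon as its total payoff $S_t$ after $t$ choices is below $at-d$. Otherwise it *passes*.

**Lemma 2** *Let the action have mean $\pi$ and let $\tau$ be the duration of the test.*

*(i) If $\pi>a$, it fails with probability at most $e^{-8d(\pi-a)}$.*

*(ii) If $\pi<a$ and $d\le n(a-\pi)/2$, it passes with probability at most $e^{-n(a-\pi)^2/2}$.*

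*(iii) $(a-\pi)E\tau\le d+1$.*

**Proof.** By Hoeffding's lemma, $\exp(8(\pi-a)(at-S_t))$ is a supermartingale, which gives (i). Part (ii) is Hoeffding's inequality for $S_n$. Part (iii) follows from $a\tau-S_\tau\le d+1$ and Wald's identity. ■

We will confine the relevant means to an interval $I$. If $s>A^{-3}$, let $I=[1/A,1-1/A]$. Otherwise $I=[\lambda-3As,\lambda+As]$ for some multiple $\lambda$ of $s$ in $[1/A,1-1/A]$. In both cases $I$ has length at most $A^3s$, and $\theta(1-\theta)\ge1/(4A)$ for $\theta\in I$.

A *situation* consists of such an interval, a set of *active* actions, and two actions $c_1,c_2$. Active actions with means below $I$ are *stragglers*. The situation is *sound* if:

* $M\in I$ and some best action is active;
* $c_1$ or $c_2$ has its mean in $I$;
* there are at most $Ke^{-\sqrt A/4}$ stragglers, and their gaps sum to at most $Kse^{-\sqrt A/4}$.

A *continuation* is a procedure that takes a situation as input and makes choices for at least $AH$ rounds.

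**Lemma 3** *Let $V\le Cs$. Suppose that a continuation has, in each sound situation, an event $G$ of probability at least $1-CA^{-4}$ such that $E[\mathrm{loss}\cdot1_G]\le HV$ up to a negligible term. Then there is a rule whose expected loss in every decision problem is at most $HV$ up to a negligible term.*

**Proof.** After the continuation ends we use the standard rule, at a cost of at most $Ce^{-A}sH$.

If $s>A^{-3}$, declare all actions active and start the continuation at once. The situation is sound. The loss never exceeds $H\le A^3sH$, so the complement of $G$ contributes a negligible amount. Now let $s\le A^{-3}$.

*Step 1.* Run the standard rule twice independently, each time for $t_0=\lceil H/\sqrt A\rceil$ rounds. This costs at most $CA^{-1/4}sH$. Let $Y_j$ be the average payoff in run $j$, and let $c_j$ be the action chosen in a uniformly drawn round of that run. Let $\lambda$ be the permitted value closest to $\max\{Y_1,Y_2\}$.

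The difference between $Y_j$ and the average mean of the chosen actions has second moment at most $1/t_0$. Hence $M-\pi_{c_j}$ and $(M-Y_j)^+$ both have expectation at most $CA^{1/4}s$, while $E[((Y_j-M)^+)^2]\le1/t_0$. Using independence and $\min\{x,y\}^2\le xy$ for $x,y\ge0$, we get
$$E(M-\lambda)^2+E\min_j(M-\pi_{c_j})^2\le CA^{1/2}s^2. \tag{2}$$
So with probability at least $1-CA^{-3/2}$ we have $|M-\lambda|\le As$ and $\min_j(M-\pi_{c_j})\le As$. Call this event $G_1$.

*Step 2.* Give every action the line test with $a=\lambda-2As$, $n=\lceil A^{-3/2}s^{-2}\rceil$ and $d=nAs/2$. Those that pass are active. Given $G_1$, Lemma 2 bounds the expected loss by
$$K(3Asn+d+1)\le CA^{-1/2}sH,$$
and a given best action fails with probability at most $e^{-4\sqrt A}$.

An action below $I$ has mean $a-zs$ with $z>A$. Its gap lies between $s$ and $4zs$, and it passes with probability at most $\exp(-z^2/(2A^{3/2}))$. The expected total gap of the stragglers is therefore at most $4AKse^{-\sqrt A/2}$. By Markov's inequality, the situation is sound except with conditional probability $CAe^{-\sqrt A/4}$.

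*Step 3.* Run the continuation. Let $G'$ be the event that $G_1$ holds, the situation is sound and $G$ holds. Its complement has probability at most $CA^{-3/2}$.

To control this complement we add a safeguard. Number the rounds from the start of Step 2. As soon as $\sum_{t\le n}w_t(\lambda-X_t)>2AsH$ for some $n$, abandon Steps 2 and 3 and start the standard rule. The event $G'$ continues to refer to the process without the safeguard, as does
$$Z=\sup_n\Big|\sum_{t\le n}w_t(X_t-\pi_{a_t})\Big|.$$
Doob's inequality gives $EZ^2\le H\le(sH)^2$.

With the safeguard, the loss in Steps 2 and 3 is no larger than without it. It is also at most $|M-\lambda|H+2AsH+1+Z$. By (2) and the Cauchy–Schwarz inequality, the complement of $G'$ contributes at most $CA^{-1/2}sH$.

On $G'$ the safeguard is triggered only if the loss plus $Z$ exceeds $AsH$. By Markov's inequality its overall probability of being triggered is thus at most $C/A$. The standard rule that follows adds at most $CsH/A$. ■

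### 3.4 Grids and Batches

Let $\Theta$ be the set of multiples of $\eta s$ in $I$. It has bounded size and, for small $\eta$, contains the endpoints of $I$.

For $\theta,\theta'\in I$, the Kullback–Leibler divergence between the two Bernoulli distributions is at most $4A(\theta-\theta')^2$. Suppose each mean is moved within $I$ by at most $x$. By the chain rule and Pinsker's inequality, the distribution of $n$ rounds of play then changes in total variation by at most
$$x\sqrt{2An}. \tag{3}$$

A *batch* consists of $b$ choices of one action. The next lemma shows that a coarse record of a batch is almost as good as a full one.

**Lemma 4** *Let $bs^2$ be bounded and fix an accuracy $\alpha>0$. The possible numbers of successes in a batch can be divided into a bounded number of intervals, called cells, with the following property. From the cell alone one can generate a string in $\{0,1\}^b$ whose distribution is within $\alpha$ in total variation of that of the true payoffs, for every mean $\theta\in I$.*

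**Proof.** Let $\theta_0=\min I$ and let $S$ be the number of successes. Cut at the points $b\theta_0+j\rho/s$ for integers $|j|\le\rho^{-2}$, where $1/\rho$ is a large integer. Generate the string from its conditional distribution under $\theta_0$ given the cell.

The quantity $sE_\theta|S-b\theta_0|\le s\sqrt b+A^3bs^2$ is bounded. So the two outer cells have probability at most a bounded multiple of $\rho$. The log likelihood ratio of $\theta$ to $\theta_0$ is affine in $S$ with slope at most $4A^4s$. On an inner cell the two conditional distributions therefore differ by a factor of at most $e^{4A^4\rho}$. Take $\rho$ small. ■

## 4 Few Actions

Let $K\le K_0$, where $K_0$ is fixed before $A$. In this section bounds and negligible terms may depend on $K_0$. For large $A$ a sound situation has no stragglers.

Given $I$ and the number $k$ of active actions, consider the following zero-sum game. Put $b=\lceil\eta H\rceil$ and $J=\lceil AH/b\rceil$. Nature selects means in $\Theta^k$. The individual takes $J$ batches, selecting the action for each on the basis of the cells seen so far. The cells have accuracy $\xi$. Nature receives the expected loss in these $Jb$ rounds. Each player has a bounded number of pure strategies.

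**Proposition 5** *Up to negligible terms:*

*(i) in a sound situation, an optimal strategy of the individual is a continuation whose expected loss is at most the value of the game;*

*(ii) an optimal strategy of nature, with payoff 0 for the other $K-k$ actions, is a prior under which every rule has expected loss at least the value.*

**Proof.** (i) Round the true means to $\Theta$. Each gap changes by at most $2\eta s$. By (3) and $s^2H<4K_0$, the distribution of play changes by at most $CA\sqrt{K_0}\,\eta$. The loss is at most $A^3sH$, so both effects are negligible for small $\eta$.

(ii) Take any rule $\phi$. If it selects one of the $K-k$ worthless actions, choose an active action instead and tell $\phi$ that the payoff was 0. This does not increase the loss.

Now supply the resulting rule with payoffs from stocks, one for each active action. Take a new batch whenever it requests a payoff from an empty stock. Batch $j$ is requested no later than the rule's round $(j-1)b+1$. Hence, through any round, the batches use each action at most $b-1$ more times than the rule does. The additional loss is at most $K_0\eta H\cdot A^3s$.

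Finally, fill the stocks with the strings generated in Lemma 4. This changes the distribution of play by at most $J\xi$ and yields a mixed strategy in the game. For small $\eta$ and $\xi$, it does as well as $\phi$ against every choice of nature, up to a negligible term. ■

## 5 Many Actions

The game of Section 4 grows exponentially with $K$. Moreover, small errors in the treatment of each action could accumulate across actions. We therefore use a different game. Throughout this section $K$ exceeds a threshold that is chosen after all other parameters. Since $H\ge K/\bar s^2$, $H$ is then large as well.

Put
$$k=K-1,\quad N=A^{17},\quad B=A^{10}/s^2,\quad h=\lceil H/A^{21}\rceil,\quad J=A^{22}.$$
There will be at most $N$ exceptional actions and $J$ phases of $h$ rounds. Each action is tested at most $B$ times. Note that $B\le A^{10}H/K$. Batches have length $b=\max\{1,\xi B\}$ and cells have accuracy $\xi^2$.

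### 5.1 A Game of Separate Tests

The game depends on $I$, a level $m\in\Theta$, and a distribution $\mu$ on the points of $\Theta$ not exceeding $m$. Think of $m$ as the mean of a known action and of $\mu$ as the distribution of the ordinary means. Let $\Theta_+=\{\theta\in\Theta:\theta\ge m\}$.

A *report* is a possibly empty multiset of points of $\Theta_+$. A *node* $v$ of depth $j\le J$ is a sequence of $j-1$ reports with at most $N$ entries in total. The nodes form a tree. Let $v^-$ be the parent of $v$, and let $m_v$ be the maximum of $m$ and the entries of $v$.

A *test* is a deterministic prescription for a single action. At each successive node of a path it may take further batches of that action, depending on the node and the cells seen, up to $B$ payoffs in all. Once it has taken all $B$, it may *nominate* the action. A *plan* is a lottery over tests.

Fix a plan and an action with mean $\theta$, and follow the path to $v$. Let $\tau_v$ be the number of payoffs taken up to and including $v$. Let $q_v(\theta)$ be the probability of nomination by then. The *profile* $p$ of the plan has coordinates
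$$x_v=\frac1B\int E_\theta\tau_v\,d\mu(\theta),\qquad y_v=\frac1{Bs}\int(m-\theta)E_\theta\tau_v\,d\mu(\theta),\qquad q_v(\theta)\quad(\theta\in\Theta_+).$$
There are boundedly many tests. The profiles form a bounded polytope $\mathcal P$ of bounded dimension that contains 0.

Write $\Delta$ for the increment from $v^-$ to $v$, with all quantities zero before the root. A plan is *feasible* if $kB\Delta x_v\le h$ for every $v$. This says that testing $k$ ordinary actions takes at most $h$ rounds per phase on average.

The individual selects a feasible plan. Nature selects a list $z$ of at most $N$ points of $\Theta_+$. Let $M_z$ be the maximum of $m$ and the entries of $z$. Each entry is tested independently according to the plan, and those nominated at a node form the next report. Thus an entry $\theta$ not yet reported is reported at $v$ with probability
$$\frac{\Delta q_v(\theta)}{1-q_{v^-}(\theta)}, \tag{4}$$
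independently of the others. This generates a path $v_1,\dots,v_J$. Nature receives
$$\Lambda(p,z)=E\sum_{j=1}^Jw_{jh}\Big[h(M_z-m_{v_j})+kB\big((m_{v_j}-m)\Delta x_{v_j}+s\Delta y_{v_j}\big)\Big]. \tag{5}$$
The bracket is the cost of choosing the best known action for $h$ rounds, plus the extra cost of spending some of them on tests.

The probability of reaching a node is a sum of products of terms $\Delta q$ and $1-q$. So $\Lambda(p,z)/(sH)$ is a polynomial in $p$ with bounded degree and coefficients. In particular, it has a bounded Lipschitz constant on bounded sets.

Both players may mix, and the game has a value. Mixing over plans differs from mixing over tests, since one plan is drawn for all actions together.

### 5.2 No Rule Does Better

For a list $z$ define a prior $Q_z$ over Bernoulli problems. Action $K$ has mean $m$. The entries of $z$ are the means of distinct, uniformly chosen actions among $1,\dots,k$, which we call *exceptional*. The other means are independent draws from $\mu$.

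**Proposition 6** *For every rule $\phi$ there is a random feasible profile $p$ such that, for all $z$ and up to a negligible term,*
$$E\Lambda(p,z)\le H\int L_\phi\,dQ_z.$$

Hence, if nature's optimal strategy is used to mix the priors $Q_z$, every rule has expected loss at least the value of the game, up to a negligible term.

**Proof.** All limits below are taken as $K\to\infty$ with the parameters fixed. They are uniform in $\phi$, $z$, $H$ and the data of the game.

Let $\omega_i\in\{0,1\}^B$ list the first $B$ payoffs of action $i\le k$. Let $P_\theta$ be the distribution of such a string under mean $\theta$, and let $P_\mu=\int P_\theta\,d\mu$. The *state* of a partly read string is $(n,S)$, where $n$ entries have been read and $S$ of them are successes. Let $\hat\theta(n,S)$ be the posterior mean under $\mu$. Let $\rho_\theta(n,S)$ be the likelihood ratio of $P_\theta$ to $P_\mu$, and write $\rho_\theta(\omega_i)$ for its value on the full string.

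*Step 1: reacting only between phases.* Use an independent random variable to draw $\tilde\theta_i$ from the posterior of $\mu$ given $\omega_i$. For an action that is not exceptional, we may take $\tilde\theta_i$ to be its true mean. Generate payoffs beyond the first $B$ by comparing the mean with uniform variables drawn in advance. These auxiliary variables, the payoffs of action $K$ and the randomization of $\phi$ make up the *seed*.

A simulator keeps a saved history of $\phi$, initially empty. In each of $J$ phases it runs $\phi$ for $h$ rounds from the saved history. It reads the first $B$ payoffs of action $i$ from $\omega_i$. It generates later ones using the reported mean if $i$ has been reported, and using $\tilde\theta_i$ otherwise.

Let $n_i$ be the number of entries of $\omega_i$ ever read, and call $i$ *complete* if $n_i=B$. At the end of a phase, the simulator is told the names and means of the exceptional actions that have just become complete. If there are none, it saves the new history. Otherwise it keeps the old one.

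At most $N$ phases are not saved. The saved phases reproduce consecutive blocks of the true play of $\phi$.

Define functions of the state by
$$g^x=\frac nB,\qquad g^y=\frac{n(m-\hat\theta)}{Bs},\qquad g^\theta=\rho_\theta1_{\{n=B\}}.$$
Let $\hat x$ and $\hat y$ be the averages of $g^x$ and $g^y$ over the $k$ actions at the end of a phase. Let $\hat\Lambda$ be the sum inside the expectation in (5), computed with $\hat x$, $\hat y$ and the realized reports. Then $\hat\Lambda/(sH)$ is bounded.

Suppose $i$ is not exceptional. Given the other variables, $n_i$ at the end of a phase is a stopping time for $\omega_i$ that does not use $\tilde\theta_i$. Hence $E[n_i\hat\theta]=E[n_i\pi_i]$. The values of $\hat y$ enter $\hat\Lambda$ with nonrandom coefficients, so we may replace $\hat\theta$ by $\pi_i$ when computing $E\hat\Lambda$. Doing the same for the exceptional actions causes an error of at most $CJNBA^3s=o(sH)$.

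After this replacement, the bracket charges $M_z-\pi_i$ for a round in which a new entry of $\omega_i$ is read, and $M_z-m_v$ for any other round. In a saved phase this is at most the true gap, except in the at most $NB$ rounds in which $\phi$ chooses an unreported exceptional action. The weight $w_{jh}$ is at most the weight of the corresponding true rounds. Phases that are not saved cost at most $NhA^3s\le2sH/A$ in total. So, up to a negligible term,
$$E\hat\Lambda\le H\int L_\phi\,dQ_z. \tag{6}$$

*Step 2: drawing the payoffs before the names.* Consider a second distribution. First draw all $\omega_i$ independently from $P_\mu$. Then assign each entry $\theta$ of $z$ independently to an action $i$, with probability proportional to $\rho_\theta(\omega_i)$. If an action receives several entries, the simulator uses the largest.

By convexity,
$$E_{P_\mu}\rho_\theta(\omega_i)^2\le(1+4A\cdot A^6s^2)^B\le\exp(4A^{17}). \tag{7}$$
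So under the second distribution $\bar\rho_\theta=k^{-1}\sum_i\rho_\theta(\omega_i)$ tends to 1 in probability. Given the strings, two entries $\theta,\theta'$ go to the same action with probability $\sum_i\rho_\theta(\omega_i)\rho_{\theta'}(\omega_i)/(k^2\bar\rho_\theta\bar\rho_{\theta'})$, which tends to 0 in probability.

Let $z$ have $r$ entries. On assignments to distinct actions, the density of the original distribution with respect to the second is
$$\frac{k^r}{k(k-1)\cdots(k-r+1)}\prod_{\theta\in z}\bar\rho_\theta.$$
This tends to 1 in probability, so the total variation distance tends to 0. Thus (6) also holds under the second distribution.

*Step 3: a random tree that does not depend on $z$.* Draw the seed, and draw the strings from $P_\mu$. At the root, run the first phase of the simulator.

Having run the phase at $v$, treat each child of $v$ as follows. For every entry $\theta$ of its last report, independently draw a name among the actions that became complete at $v$, with probability proportional to $\rho_\theta(\omega_i)$. Give these names and means to a copy of the simulator and run the next phase. If no action became complete, give it nothing.

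At each node, average $g^x$, $g^y$ and $g^\theta$ over the actions. This defines a random vector $\hat p$ with coordinates $\hat x_v,\hat y_v,\hat q_v(\theta)$. Let $p'$ be obtained by dividing each $\hat q_v(\theta)$ by $\bar\rho_\theta$. Then $p'$ is bounded, $p'-\hat p\to0$ in probability, and $kB\Delta\hat x_v\le h$ for all $v$.

Under the second distribution, condition on the strings, the seed and the reports so far. The unreported entries are then independently located among the incomplete actions, with probabilities proportional to $\rho_\theta$. Each is reported next with the probability (4) given by $p'$. Given which entries are reported, their names have exactly the distribution used in the tree. By induction on the phases,
$$E\hat\Lambda=E\Lambda(p',z)\quad\text{for every }z. \tag{8}$$

*Step 4: the tree is close to a plan.* Fix a vector $u$ with $\|u\|_1=1$. Write
$$u\cdot\hat p=\frac1k\sum_i\sum_vg_v(\sigma_{iv}),$$
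where $\sigma_{iv}$ is the state of action $i$ after node $v$, and $g_v$ is the corresponding linear combination of $g^x$, $g^y$ and the $g^\theta$.

Under $P_\mu$ the state of one string is a Markov chain. Working up from the leaves, let $U_v$ be the value function for optimally stopping this chain with reward $g_v+\sum_{v'}U_{v'}$, the sum being over the children of $v$. Then $U_v$ is a supermartingale along the chain and is at least this reward. Summing over the tree gives
$$\sum_vg_v(\sigma_{iv})\le U_{\rm root}(0,0)+\sum_v\big(U_v(\sigma_{iv})-U_v(\sigma_{iv^-})\big). \tag{9}$$
Each difference on the right is at most the corresponding increment of the martingale part of $U_v$.

We claim that this martingale has bounded variance. We have $|U_v|\le Y:=A^3+\sum_{\theta\in\Theta_+}\rho_\theta$. The process $Y$ is a martingale, and $\max_nY_n$ has bounded second moment by (7) and Doob's inequality. Let $\alpha$ be the increasing predictable process with $\alpha_0=0$ for which $U_v+\alpha$ is a martingale. The conditional expectation of $\alpha_B-\alpha_n$ after $n$ entries is at most $2Y_n$. Therefore
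$$E\alpha_B^2\le2E\sum_{n<B}(\alpha_B-\alpha_n)(\alpha_{n+1}-\alpha_n)\le4E\big[\alpha_B\max_nY_n\big],$$
and the claim follows from the Cauchy–Schwarz inequality.

Along the path to any node, the simulator and the draws of names use only entries already read. So each new entry has its conditional distribution under $P_\mu$. The martingale increments at $v$, summed over all actions, thus have mean zero and variance at most a bounded multiple of $k$. Averaging (9) over $i$ yields
$$u\cdot\hat p\le U_{\rm root}(0,0)+o(1)\quad\text{in probability}. \tag{10}$$

The number $U_{\rm root}(0,0)$ is attained by stopping times $\tau_v\ge\tau_{v^-}$ for a single string. Under $P_\mu$, the expectations of $g^x$, $g^y$ and $g^\theta$ at $\tau_v$ are the expressions that define $x_v$ and $y_v$, and $P_\theta(\tau_v=B)$.

Turn these stopping times into a plan. Take batches as needed, generate the string by Lemma 4, and nominate when $\tau_v=B$. Rounding up to whole batches adds at most $\xi B$ payoffs. The distribution of the string changes by at most $(B/b)\xi^2\le\xi$. Each coordinate therefore changes by at most $2A^3\xi$, and
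$$U_{\rm root}(0,0)\le\max_{p\in\mathcal P}u\cdot p+2A^3\xi.$$

Apply this and (10) to a sufficiently fine finite net of vectors $u$. By the separating hyperplane theorem, with probability tending to 1 some point of $\mathcal P$ is within $3A^3\xi$ of $p'$ in every coordinate. Since $h/(kB)\ge A^{-31}$, multiplying the nearest such point by $1-6A^{34}\xi$ gives a feasible profile $p$. When there is no such point, let $p=0$.

For small $\xi$, the result follows from (6), (8) and the Lipschitz continuity of $\Lambda$. ■

### 5.3 A Rule That Attains the Value

We now show how to find $m$ and $\mu$, and how to play the game in an arbitrary decision problem. The probabilities under $\mu$ will be multiples of $1/n_0$, for a parameter $n_0$ chosen after $\eta$.

**Proposition 7** *There is a continuation that satisfies the hypothesis of Lemma 3, with $HV$ the largest value of the games given by such triples $(I,m,\mu)$.*

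**Proof.** We have $V\le Cs$ by Proposition 6 and (1). Consider a sound situation. The event $G$ will be the intersection of the likely events named below.

Put $\kappa=s/A^2$ and $n_1=\lceil\sqrt K/s^2\rceil$, and take $\eta\le A^{-2}$. To *measure* an action is to choose it $n_1$ times and round its average payoff to $\Theta$. The result is within $\eta s$ of the point of $I$ nearest to its mean, except with probability $2e^{-\eta^2\sqrt K/2}$. There are $O(K)$ possible measurements below, so all are accurate with probability tending to 1. Note that $n_1=o(H)$.

*Step 1: a reserve action.* Draw $\lceil K/A^{16}\rceil$ actions uniformly with replacement and add $c_1,c_2$. Run the standard rule on this set for $\lceil H/A^4\rceil$ rounds. Let $c$ be the action chosen in a uniformly drawn round. The best mean in the set lies in $I$, so the expected loss is at most $CsH/A$.

The set contains one of the $N$ best actions except with probability $e^{-A}$. In expectation, $\pi_c$ falls short of the best mean in the set by at most $CA^{-6}s$. So it falls short by at most $\kappa$, except with probability $CA^{-4}$.

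Measure $c$, add $2\kappa$, and let $m$ be the smaller of the result and $\max I$. On these events,
$$\pi_c\le m\le\pi_c+4\kappa,\quad\text{and fewer than $N$ actions have means above }m. \tag{11}$$

*Step 2: the ordinary means.* For $i\ne c$, put $\bar\pi_i=\min I$ if $i$ is inactive or a straggler, and $\bar\pi_i=\min\{\pi_i,m\}$ otherwise. Draw $n_0$ of these $k$ actions uniformly with replacement. Record $\min I$ for an inactive one. Measure an active one and record the result, capped at $m$. Let $\mu$ be the distribution of the records.

If $n_0$ is large in terms of $A$ and $\eta$, then except with probability $CA^{-4}$, $\mu$ can be coupled with the empirical distribution of the $\bar\pi_i$ at mean distance at most $2\eta s$. The measurements so far have expected loss at most $C(n_0+1)n_1A^3s=o(sH)$.

*Step 3: the phases.* Draw a plan from an optimal mixed strategy of the game $(I,m,\mu)$. From this plan draw a test independently for each active action other than $c$. Starting at the root, do the following at each of $J$ successive nodes $v$.

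1. Carry out the tests at $v$.
2. If they took fewer than $h$ rounds, fill up to $h$ rounds with the action whose reported measurement is highest, or with $c$ if none has been reported.
3. *Confirm* each newly nominated action. That is, give it the line test with slope $m+\kappa$, allowance $A/\kappa$ and length $n_1$, and measure it if it passes.

The new measurements form the next report. Any below $m$, and any after the $N$th overall, are omitted.

*Step 4: the path.* Draw the payoffs for tests and for confirmations in advance, independently of each other. By Lemma 2, with probability tending to 1 no action with mean at most $m$ would pass its confirmation. If $M\ge m+2\kappa$, an active best action would pass except with probability $e^{-8A}$.

Condition on confirmation payoffs for which these events hold and the measurements are accurate. Let $z$ list the measurements of the active actions that would pass. By (11), $z$ is a permitted list and $M\le M_z+4\kappa$. The action used for filling at $v$ has mean at least $m_v-4\kappa$.

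The path is determined by the tests of the actions listed in $z$. By (3), its distribution is within $N\eta s\sqrt{2AB}\le C_A\eta$ of that in the game.

*Step 5: the cost of the phases.* Call an active action $i\ne c$ *ordinary* if $\pi_i\in I$ and $\pi_i\le m$. For every node, visited or not, put
$$T_v=\sum_{i\text{ ordinary}}\Delta\tau_{iv},\qquad W_v=\sum_{i\text{ ordinary}}(m_v-\pi_i)\Delta\tau_{iv}.$$
By (3), the function $\theta\mapsto E_\theta\Delta\tau_v$ has Lipschitz constant at most $C_AB/s$. Adding nonnegative terms for the remaining $\bar\pi_i$ and using the coupling from Step 2, we obtain, given the plan,
$$ET_v\le kB\Delta x_v+C_A\eta H,\qquad EW_v\le kB\big((m_v-m)\Delta x_v+s\Delta y_v\big)+C_A\eta sH.$$
The summands are independent, so the standard deviations are at most $\sqrt kB=o(H)$ and $\sqrt kBA^3s=o(sH)$. With probability tending to 1, the same bounds with a larger $C_A$ therefore hold for $T_v$ and $W_v$ themselves, at all nodes. In particular, $T_v\le h+C_A\eta H$.

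At a visited node, the tests of ordinary actions and the filling rounds have total gap at most
$$W_v+\max\{h,T_v\}(M_z-m_v+8\kappa).$$
This exceeds the bracket in (5) by at most $8\kappa h+C_A\eta sH$.

The bracket lies between 0 and $ChA^3s$. Rounds in phase $j$ have weight at most $w_{(j-1)h+1}$, and
$$\sum_j(w_{(j-1)h+1}-w_{jh})\le1,\qquad h\sum_jw_{(j-1)h+1}\le H+h.$$
Together with Step 4, this shows for small $\eta$ that these rounds contribute at most $\Lambda(p,z)$ to $E[\mathrm{loss}\cdot1_G]$, up to a negligible term. The list $z$ is independent of the plan, so averaging over plans gives at most the value.

*Step 6: the remaining costs.* Tests of stragglers and of actions above $m$ take at most $B(Ke^{-\sqrt A/4}+N)$ rounds. They cost at most $Bs(Ke^{-\sqrt A/4}+NA^3)$, which is negligible.

All tests together thus take at most $3AH$ rounds on $G$, so at most $3AH/B$ actions are nominated. By Lemma 2(iii), the line test of an action with mean $\pi\le m$ has expected loss, given the preceding play, of at most
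$$\Big(\frac A\kappa+1\Big)\frac{M-\pi}{m+\kappa-\pi}\le\frac{CA^8}{s}.$$
The first $3AH/B$ such line tests therefore cost at most $CsH/A$ in expectation. Confirming the actions above $m$ costs at most $2Nn_1A^3s=o(sH)$. ■

## 6 Computation

**Proof of Proposition 1.** Choose $A$, the later parameters and a threshold $K_0$ so that, for $K>K_0$, all negligible terms in Sections 3 and 5 are as small as required. For $K\le K_0$, make a separate choice of parameters for Sections 3 and 4. All these choices depend only on $\varepsilon$.

In either case let $HV$ be the largest value among the games that can arise. Propositions 5(ii) and 6 provide a prior of the form (iv) under which every rule has regret at least $V$, up to an arbitrarily small multiple of $s$. By (1), $V\le Cs$. Propositions 5(i) and 7, with Lemma 3, provide a rule whose regret is at most $V$ up to such an error. By Section 3.2 this gives (i) and (ii). The argument still applies if the games are solved only up to a small multiple of $sH$. It remains to do so quickly.

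After division by $sH$, each game is described by boundedly many numbers, which are needed only to a precision that depends on $\varepsilon$. Apart from ratios such as $h/H$, these are powers of $\delta$ and probabilities of cells. Powers of $\delta$ are approximated by repeated squaring. A cell probability is computed exactly if $b$ is below a suitable bound. Otherwise the normal approximation is accurate to $C\sqrt{A/b}$ by the Berry–Esseen theorem. All this takes $f(\varepsilon)\ell^{O(1)}$ steps.

The game of Section 4 is a matrix game of bounded size. In the game of Section 5, keep only those plans whose probabilities lie on a fine grid and which are feasible by a margin exceeding the numerical error. Every feasible profile is close to one of these, as is seen by first shrinking it toward 0. This again gives a matrix game of bounded size. Both are solved by linear programming.

For each $I$ there are boundedly many games. If $s$ exceeds a suitable positive bound, there are also boundedly many intervals.

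If $s$ is below that bound, then $b$ is large, and $bs^2$ is bounded above and away from zero. Under the mean $\theta_0+xs$, where $\theta_0=\min I$, the variable $s(S-b\theta_0)$ is uniformly close in distribution to a normal variable with mean $bs^2x$ and variance $bs^2\theta_0(1-\theta_0)$. The games depend on the location of $I$ only through the cell probabilities. So a bounded net of locations suffices to approximate $V$ and to find $Q^*$.

The rule $\phi^*$ solves the one game that arises in its own play. Its other operations are the standard rule, line tests, sums, random draws and consulting a table of bounded size. This proves (iii). ■

## 7 Conclusion

Neither patience nor a large number of actions makes minimax regret hard to approximate in the sense of computational complexity. At a given precision, all the optimization that is needed takes place in games of a fixed size. The worst case guarantee of the resulting rule cannot be improved by more than a factor $1+\varepsilon$, however much computation is used.

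The proof also describes when learning is difficult. With many actions, nature loses almost nothing by announcing the distribution of the ordinary means and drawing them independently. It needs dependence only to hide a bounded number of exceptional actions. The individual, in turn, loses almost nothing by testing actions separately and sharing only the discoveries.

We do not know whether the running time can be made polynomial in $1/\varepsilon$, $K$ and $H$ together.

## A Bayesian Optimal Behavior and Computation

For comparison we record a simple consequence of a known result. In *min sum set cover* one orders $K$ sets that cover a finite set, so as to minimize the average over elements of the position of the first set containing the element. Approximating this within any factor below 4 is NP-hard (Feige et al., 2004).

**Proposition 8** *Let $1\le r<4$. Unless P = NP, there is no deterministic rule that runs in polynomial time, takes $\delta$ and a list of equally likely decision problems as input, and always has expected regret within a factor $r$ of that of a Bayesian optimal rule.*

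**Proof.** Let the sets be the actions. Each element defines the decision problem in which a set pays 1 if it contains the element and 0 otherwise. If $F^*$ is the optimal average position, a Bayesian can achieve an expected loss of at most $F^*-1$.

Given a rule, list its first $K$ choices when all payoffs are 0, delete repetitions and append the missing sets. If this order has average position $F$, the rule has expected loss at least $\delta^K(F-1)$. Hence $F\le r\delta^{-K}F^*$. Taking $\delta=1-1/(nK)$ with a large fixed $n$ makes the factor less than 4. ■
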